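\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\Mle}{\mathcal{M}_{\le k}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\ms}{M^{\star}}
\newcommand{\sks}{\sigma_k^{\star}}
\newcommand{\ball}{\mathcal{B}^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}

\title{On Geodesics of Fixed-Rank Matrices:\\ Sharp Distance Bounds and the Injectivity Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

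\begin{document}
\maketitle

\begin{abstract}
We study the geodesics of the preconditioned quotient metric, which underlies scaled gradient descent on the manifold of $m\times n$ matrices of rank $k<\min(m,n)$. We prove that its geodesic distance satisfies $\|X-Y\|_{\mathrm F}/\sqrt2\le d(X,Y)\le\|X-Y\|_{\mathrm F}$, however far apart or ill-conditioned $X$ and $Y$ are. In a natural one-parameter family of metrics, it is the largest one with this upper bound. For the embedded metric, the optimal constant is $\sqrt2\sin(\pi/\sqrt8)\approx1.267$ in every rank and dimension, which improves the known constant $2\sqrt2$ for determinantal varieties. We then compute the curvature and show that, for both metrics, the injectivity radius equals the distance to the matrices of lower rank. As an application, matrix recovery objectives are geodesically convex on a ball whose radius depends on the hidden matrix only through its smallest nonzero singular value. For matrix factorization we find the largest such ball.
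\end{abstract}

\noindent\textbf{Keywords:} fixed-rank matrices, quotient manifold, geodesic distance, Lipschitz normal embedding, injectivity radius, geodesic convexity

\section{Introduction}\label{sec:intro}

Many methods for matrix recovery search over the manifold $\Mk$ of real $m\times n$ matrices of rank $k$. Their behavior depends on the metric placed on $\Mk$. One choice is the \emph{embedded metric}, inherited from the Frobenius inner product~\cite{V}. Another comes from the factorization $X=GH\tp$. Mishra et al.~\cite{MAS} equipped the pairs $(G,H)$ of full column rank with
\begin{equation}\label{eq:gbar}
\bar g_{(G,H)}\big((\dot G,\dot H),(\dot G,\dot H)\big)=\|\dot GH\tp\|_{\mathrm F}^2+\|G\dot H\tp\|_{\mathrm F}^2 .
\end{equation}
This expression is invariant under $(G,H)\mapsto(GF,HF^{-\mathrm T})$ for invertible $F$, so it descends to $\Mk$. The result is the \emph{preconditioned metric}. Its gradient method, also called scaled gradient descent, converges locally at a rate independent of the condition number of the hidden matrix, as shown by Tong et al.~\cite{TMC} and Dong et al.~\cite{DGHG}; see~\cite{LH} for recent sampling guarantees.

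These analyses do not use the geodesics of the metric. Dong et al.~\cite[\S4.2.1]{DGHG} make the point explicit: their convexity inequality uses the chord $Y-X$, which in general leaves the manifold, in place of $\Exp_X^{-1}(Y)$. Their neighborhoods are likewise Frobenius balls.

More is known about other geometries. Absil et al.~\cite{AAM} and Nguyen~\cite{N} studied connections and geodesics of different quotient metrics on $\Mk$, and Luo et al.~\cite{LLZ} compared embedded and quotient Hessians at stationary points. Feppon and Lermusiaux~\cite{FL} derived the extrinsic curvature and geodesic equations of the embedded metric. Katz et al.~\cite{KKKL} and Kerner et al.~\cite{KPR} proved that determinantal varieties are \emph{Lipschitz normally embedded}: two points are joined by a path in the variety of length at most a constant times their Frobenius distance. The constant in~\cite{KPR} is $2\sqrt2$. Geodesics of rank-one tensors are explicit~\cite{SVV,JSVV}. For positive semidefinite matrices with the Bures--Wasserstein metric, Massart and Absil~\cite{MA} found the injectivity radius, and Luo and Garc\'ia Trillos~\cite{LG} proved local geodesic convexity of matrix factorization. For the Stiefel manifold, distance bounds are given in~\cite{MAM} and the Euclidean injectivity radius in~\cite{ZS}.

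In this paper, we ask what is lost when geodesics of the preconditioned metric are replaced by chords. Near the matrices of lower rank, the curvature is unbounded, and for $k\ge2$ it takes both signs. One might therefore expect shortest paths to be much longer than chords, or to lose uniqueness before they can reach lower rank. We show that neither happens. Table~\ref{tab} summarizes the results.

\begin{table}[htbp]
\centering
\caption{Geodesic distance $d$ and injectivity radius on $\Mk$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Metric & $\sup d(X,Y)/\|X-Y\|_{\mathrm F}$ & Injectivity radius at $X$ & Reference\\
\midrule
Embedded & $\le2\sqrt2\approx2.828$ & -- & \cite{KPR}\\
Embedded & $=\sqrt2\sin(\pi/\sqrt8)\approx1.267$ & $\sigma_k(X)$ & Theorems~\ref{thm:dist}, \ref{thm:inj}\\
Preconditioned & $=1$ & $\sigma_k(X)/\sqrt2$ & Theorems~\ref{thm:dist}, \ref{thm:inj}\\
\bottomrule
\end{tabular}
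\end{table}

\subsection{Contributions}

First, we place the two metrics in a family $g^\alpha$, $0<\alpha\le1$, and find the optimal constants between geodesic and Frobenius distance for every $\alpha$, rank and size (Theorem~\ref{thm:dist}). The upper constant is $1$ exactly when $\alpha\le\frac12$, and $\alpha=\frac12$ is the preconditioned metric. The case $\alpha=1$ gives the optimal Lipschitz normal embedding constant of the real and complex varieties of matrices of bounded rank (Corollary~\ref{cor:lne}).

Second, we compute the curvature of the preconditioned metric (Proposition~\ref{prop:curv}) and determine the injectivity radius of both metrics at every point (Theorem~\ref{thm:inj}). The key estimate says that a geodesic meets little positive curvature while it approaches lower rank at nearly full speed (Lemma~\ref{lem:dir}).

Third, we prove that the recovery objectives of~\cite{DGHG} are geodesically strongly convex on an explicit ball (Theorems~\ref{thm:mf} and~\ref{thm:rpd}).

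To our knowledge, the optimal constants and the curvature formula are new, as are the injectivity radii for $k\ge2$.

\subsection{Preliminaries}

Throughout, $1\le k<\min(m,n)$, and $\Mle$ is the set of matrices of rank at most $k$. From now on $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product, and $\|\cdot\|_2$ is the spectral norm. We write $[A,B]=AB-BA$.

For $X\in\Mk$, let $X=U\Sigma V\tp$ be a thin SVD, with singular values $\sigma_1\ge\dots\ge\sigma_k>0$, and put $T=\Sigma^{-1}$. Let $P_U=UU\tp$ and $P_U^\perp=I-P_U$, and similarly for $V$. Block matrices are written in orthonormal bases that extend $U$ and $V$. The tangent vectors at $X$ are then
\begin{equation}\label{eq:xi}
\xi=\begin{pmatrix}2K&D\tp\\ C&0\end{pmatrix},\qquad K\in\R^{k\times k},\quad C\in\R^{(m-k)\times k},\quad D\in\R^{(n-k)\times k}.
\end{equation}
Dots denote derivatives in $\R^{m\times n}$. For a metric $g$ with curvature tensor $R$, we put $\mathcal R(\xi,\eta)=g(R(\xi,\eta)\eta,\xi)$. This is the sectional curvature when $\xi,\eta$ are orthonormal.

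\paragraph{The RPD property.} As in~\cite{DGHG}, a symmetric positive semidefinite operator $\mathcal A$ on $\R^{m\times n}$ has the $(\beta,2k)$ \emph{restricted positive definiteness} (RPD) property, where $0\le\beta<1$, if
\[
(1-\beta)\|Z\|^2\le\ip{Z}{\mathcal A(Z)}\le(1+\beta)\|Z\|^2\qquad\text{whenever }\operatorname{rank}Z\le2k .
\]

\subsection{Organization}

Section~\ref{sec:geom} describes the local geometry. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:conv} applies them to matrix recovery. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Geodesics and curvature of the quotient metric on $\Mk$}\label{sec:geom}

\subsection{A family of metrics}

For $0<\alpha\le1$ and $\xi$ as in~\eqref{eq:xi}, define
\begin{equation}\label{eq:galpha}
g^\alpha_X(\xi,\xi)=4\alpha\|K\|^2+\|C\|^2+\|D\|^2
=\alpha\|\xi\|^2+(1-\alpha)\big(\|P_U^\perp\xi\|^2+\|\xi P_V^\perp\|^2\big).
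\end{equation}
Let $d_\alpha(X,Y)$ be the infimum of the $g^\alpha$-lengths of paths from $X$ to $Y$ in $\Mk$. The embedded metric is $g^1$.

\begin{proposition}\label{prop:geo}
The preconditioned metric is $g^{1/2}$. A geodesic $\gamma$ of this metric that passes through $X$ with velocity~\eqref{eq:xi} has, at that point, the acceleration
\begin{equation}\label{eq:acc}
\ddot\gamma=\begin{pmatrix}TC\tp C+D\tp DT&(KT-TK\tp)D\tp\\ C(TK-K\tp T)&2CTD\tp\end{pmatrix}.
\end{equation}
\end{proposition}

\begin{remark}
The first assertion is equivalent to the gradient formula $\grad f=\mathcal G_X(\nabla f)$ of~\cite[Proposition~7]{DGHG}, where $\mathcal G_X(Z)=P_UZ+ZP_V$. Lemma~10(i) of that paper states that $\mathcal G_X$ is twice the identity on the tangent space, which would make $g^{1/2}$ and $g^1$ proportional. This holds only on the leading block, since $\mathcal G_X(\xi)=\xi$ when $K=0$. We do not use that lemma.
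\end{remark}

Since $\alpha\|\xi\|^2\le g^\alpha(\xi,\xi)\le\|\xi\|^2$, we have $d_\alpha(X,Y)\ge\sqrt\alpha\,\|X-Y\|$. Hence
\[
\rho(X):=\sqrt\alpha\,\sigma_k(X)
\]
is $1$-Lipschitz for $d_\alpha$. If $u_k,v_k$ are the last singular vectors, the segment $X-tu_kv_k\tp$ attains this lower bound on $d_\alpha$, so it is a geodesic. It leaves $\Mk$ after length $\rho(X)$. Thus $\rho(X)$ is the distance from $X$ to the matrices of lower rank.

\subsection{Curvature}

Let $\xi_1,\xi_2$ be tangent vectors with blocks $(K_i,C_i,D_i)$. Put
\[
E_{ij}=TC_i\tp C_j,\qquad F_{ij}=D_i\tp D_jT,\qquad N_{ij}=C_iTD_j\tp .
\]
For any such doubly indexed family, write $Z_\pm=\frac12(Z_{12}\pm Z_{21})$. Given square matrices $A_i=S_i+W_i$, with $S_i$ symmetric and $W_i$ skew-symmetric, define
\begin{gather*}
\Xi_i=2[S_i,W_i]+3W_i^2,\qquad
\Upsilon=6[S_1,S_2]+6W_1W_2+2[S_1,W_2]+2[S_2,W_1],\\
\mathcal P(C_1,C_2;A_1,A_2)=\ip{C_1\Xi_2}{C_1}+\ip{C_2\Xi_1}{C_2}-\ip{C_1\Upsilon}{C_2}.
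\end{gather*}

\begin{proposition}\label{prop:curv}
For the preconditioned metric,
\[
\mathcal R(\xi_1,\xi_2)=\mathcal Q+\mathcal P(C_1,C_2;TK_1,TK_2)+\mathcal P(D_1,D_2;TK_1\tp,TK_2\tp),
\]
where
\begin{align*}
\mathcal Q={}&\|E_+\|^2+\|F_+\|^2-\ip{E_{11}}{E_{22}}-\ip{F_{11}}{F_{22}}+\tfrac32\|E_-+F_-\|^2\\
&+2\ip{N_{11}}{N_{22}}-2\|N_+\|^2-6\|N_-\|^2 .
\end{align*}
\end{proposition}

The next lemma bounds the acceleration and the curvature along a geodesic in terms of the rate at which $\rho$ changes.

\begin{lemma}\label{lem:dir}
Let $\alpha\in\{\frac12,1\}$, and let $\gamma$ be a unit-speed geodesic of $g^\alpha$. Let $p\in[-1,1]$ be the right derivative of $\rho=\rho(\gamma(t))$. Then, for every unit tangent vector $\eta$ at $\gamma(t)$,
\begin{equation}\label{eq:dir}
\|\ddot\gamma\|\le\frac{1-p^2}{\rho},\qquad
\mathcal R(\dot\gamma,\eta)\le\frac32\,\frac{\sqrt{1-p^2}}{\rho^2}.
\end{equation}
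\end{lemma}

\begin{remark}
Let $\alpha=\frac12$, and set all unspecified blocks to zero. The plane given by $C_1=e_1e_k\tp$ and $D_2=e_1e_k\tp$ has curvature $-2/\sigma_k^2$. For $k\ge2$, the plane given by $C_1=e_1e_k\tp$ and $C_2=e_1e_1\tp$ has curvature $\frac58(\sigma_1^{-2}+\sigma_k^{-2})>\frac5{16}\rho^{-2}$. Solutions of $y''+c\,(\rho_0-t)^{-2}y=0$ oscillate on $[0,\rho_0)$ when $c>\frac14$. So comparison with the worst-case curvature cannot exclude conjugate points up to length $\rho_0$, and we need the dependence on $p$ in~\eqref{eq:dir}.
\end{remark}

\section{Main results about distances on $\Mk$}\label{sec:main}

\subsection{Global comparison with the Frobenius distance}

Define
\[
\Lambda_\alpha=\begin{cases}1,&0<\alpha\le\frac12,\\[2pt]
\sqrt{2\alpha}\,\sin\dfrac{\pi}{\sqrt{8\alpha}},&\frac12\le\alpha\le1.\end{cases}
\]
In rank one, $g^\alpha$ is a cone metric over a product of two spheres modulo sign, as in~\cite{SVV,JSVV}. Comparing its distance with the chord reduces to the following inequality.

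\begin{lemma}\label{lem:scalar}
Let $\frac12\le\alpha\le1$, and let $a,b\ge0$ satisfy $a+b\le\pi$. Put $\psi=\min\{\pi,\sqrt{(a^2+b^2)/\alpha}\}$. Then
\[
\alpha(1-\cos\psi)\le\Lambda_\alpha^2\,(1-\cos a\cos b).
\]
Moreover, $\Lambda_\alpha>1$ if $\alpha>\frac12$.
\end{lemma}

In higher rank, the principal vectors of the two column spaces split $X$ and $Y$ into $k$ pairs of rank-one matrices. The columns of different pairs lie in mutually orthogonal planes. We move all pairs at once, each within its own plane. Their rows need not be orthogonal, but for $\alpha\le1$ this can only shorten the path.

\begin{theorem}\label{thm:dist}
For $0<\alpha\le1$ and all $X,Y\in\Mk$,
\[
\sqrt\alpha\,\|X-Y\|\le d_\alpha(X,Y)\le\Lambda_\alpha\|X-Y\| .
\]
Both constants are optimal for every $m,n$ and $1\le k<\min(m,n)$. In particular, the preconditioned metric satisfies
\[
\tfrac1{\sqrt2}\|X-Y\|\le d_{1/2}(X,Y)\le\|X-Y\|,
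\]
and it is the largest metric in the family whose distance never exceeds the chord.
\end{theorem}

It follows that the metric completion of $(\Mk,d_\alpha)$ is $\Mle$. It also follows that a smooth function whose preconditioned gradient has $g^{1/2}$-norm at most $L$ on $\Mk$ is $L$-Lipschitz in the Frobenius norm, with no loss in the constant.

\begin{coro}\label{cor:lne}
Over $\R$ or $\mathbb C$, the infimum of the Frobenius lengths of paths in $\Mle$ between $X,Y\in\Mle$ is at most $\sqrt2\sin(\pi/\sqrt8)\,\|X-Y\|$. The constant is optimal for every $m,n$ and $1\le k<\min(m,n)$.
\end{coro}

\subsection{The injectivity radius}

By Klingenberg's lemma, the injectivity radius is limited by conjugate points and geodesic loops. The next lemma controls both. The idea of ruling out short loops by treating geodesics as space curves was used for the Stiefel manifold in~\cite{ZS}.

\begin{lemma}\label{lem:comp}
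Let $\alpha\in\{\frac12,1\}$, and let $\gamma:[0,\ell]\to\Mk$ be a unit-speed geodesic with $\ell<\rho(\gamma(0))$. Then:
\begin{itemize}
\item[(i)] $\gamma(\ell)$ is not conjugate to $\gamma(0)$ along $\gamma$;
\item[(ii)] the Frobenius angle between any two velocities of $\gamma$ is at most $\pi-2$, which is less than $\pi/2$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:inj}
The injectivity radius at $X\in\Mk$ is $\sigma_k(X)/\sqrt2$ for the preconditioned metric and $\sigma_k(X)$ for the embedded metric. More precisely, for $\alpha\in\{\frac12,1\}$, the map $\Exp_X$ is a diffeomorphism from the open ball of radius $\rho(X)$ onto $\{Y:d_\alpha(X,Y)<\rho(X)\}$. Every geodesic from $X$ of length less than $\rho(X)$ is the unique shortest path between its endpoints. The map $\Exp_X$ is not defined on any larger ball.
\end{theorem}

Together, the two theorems bound the error made in replacing the logarithm by the chord.

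\begin{coro}\label{cor:log}
Use the preconditioned metric, and let $X,Y\in\Mk$ satisfy $\|X-Y\|<\sigma_k(X)/\sqrt2$. Then there is a unique shortest geodesic from $X$ to $Y$, the Frobenius distance to $X$ increases along it, and
\[
\big\|\Exp_X^{-1}(Y)-(Y-X)\big\|\le\frac{\sqrt2}{\sigma_k(X)}\|Y-X\|^2 .
\]
\end{coro}

\section{Geodesic convexity in low-rank matrix recovery}\label{sec:conv}

In this section $g=g^{1/2}$. Fix $\ms\in\Mk$, and put $\sks=\sigma_k(\ms)$ and $\ball(\delta)=\{X\in\Mk:\|X-\ms\|\le\delta\}$. We call a set \emph{geodesically convex} if any two of its points are joined by a geodesic contained in it. We begin with matrix factorization.

\begin{theorem}\label{thm:mf}
Let $f_0(X)=\frac12\|X-\ms\|^2$. The Riemannian Hessian of $f_0$ is positive definite throughout $\ball(\delta)$ if and only if $\delta<\sks/2$. For these $\delta$, the set $\ball(\delta)$ is geodesically convex.
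\end{theorem}

\begin{theorem}\label{thm:rpd}
Let $f(X)=\frac12\ip{X-\ms}{\mathcal A(X-\ms)}$, where $\mathcal A$ has the $(\beta,2k)$-RPD property. For $0<\tau<1$, put
\[
\delta=\frac{\tau(1-\beta)}{2\sqrt2}\,\sks,\qquad \mu=(1-\tau)(1-\beta).
\]
Then $\mu g\preceq\Hess f\preceq4g$ on the geodesically convex set $\ball(\delta)$. In particular, for $X\in\ball(\delta)$,
\begin{equation}\label{eq:gsc}
f(\ms)\ge f(X)+g_X\big(\grad f(X),\Exp_X^{-1}(\ms)\big)+\frac\mu2\,d_{1/2}(X,\ms)^2 .
\end{equation}
\end{theorem}

\paragraph{Discussion.}
Inequality~\eqref{eq:gsc} is the intrinsic counterpart of the chordal inequality in~\cite[Lemma~15(ii)]{DGHG}, on a ball of the same order $(1-\beta)\sks$. The Hessian bounds give more, since they apply along every geodesic in the ball, whether or not it ends at $\ms$. No constant involves the condition number of $\ms$. We do not claim that the radius in Theorem~\ref{thm:rpd} is optimal.

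The closest earlier results are those of~\cite{MA,LG} for the Bures--Wasserstein metric. They rely on geodesics being straight lines in the space of factors, which is false for~\eqref{eq:gbar}. Our proofs use no formula for geodesics beyond rank one.

\section{Conclusion}\label{sec:concl}

Shortest paths for the preconditioned metric are never longer than chords, and its geodesics remain uniquely minimizing up to the distance to lower rank. The same arguments give the optimal distance bound and the injectivity radius for the embedded metric. We leave open the optimal distance constant for positive semidefinite matrices of fixed rank, where our splitting does not preserve symmetry, and the optimal radius in Theorem~\ref{thm:rpd} for $\beta>0$.

\appendix

\section{Proofs in Section~\ref{sec:geom}}

We use two facts about Riemannian submersions~\cite{ON}. Geodesics of the base are the projections of geodesics with horizontal initial velocity. Also, $\mathcal R$ equals its value $\bar{\mathcal R}$ on the horizontal lifts, plus $\frac34$ times the squared norm of the vertical part of their bracket.

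\begin{proof}[\bf Proof of Proposition~\ref{prop:geo}]
Work at $(G,H)=(U\Sigma^{1/2},V\Sigma^{1/2})$, and represent a tangent vector $(\dot G,\dot H)$ by $(\Phi,\Psi)=(\dot G\Sigma^{1/2},\dot H\Sigma^{1/2})$. Its squared norm is $\|\Phi\|^2+\|\Psi\|^2$, and it projects to $\Phi V\tp+U\Psi\tp$. The vertical vectors are $(UZ,-VZ\tp)$ with $Z\in\R^{k\times k}$. Hence the horizontal lift of~\eqref{eq:xi} is
\[
\Phi=\begin{pmatrix}K\\C\end{pmatrix},\qquad\Psi=\begin{pmatrix}K\tp\\D\end{pmatrix}.
\]
Its squared norm is $2\|K\|^2+\|C\|^2+\|D\|^2=g^{1/2}(\xi,\xi)$.

The Euler--Lagrange equations of~\eqref{eq:gbar} are
\[
\tfrac{d}{dt}(\dot GH\tp H)=G\dot H\tp\dot H,\qquad \tfrac{d}{dt}(\dot HG\tp G)=H\dot G\tp\dot G .
\]
For the velocity above, they show that $-(\ddot G,\ddot H)$ is represented by
\begin{equation}\label{eq:chr}
(\Gamma_G,\Gamma_H)=\left(\begin{pmatrix}KTK-D\tp DT\\C(TK+K\tp T)\end{pmatrix},
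\begin{pmatrix}(KTK-TC\tp C)\tp\\D(TK\tp+KT)\end{pmatrix}\right).
\end{equation}
Substitution in $\ddot\gamma=-\Gamma_GV\tp-U\Gamma_H\tp+2\Phi T\Psi\tp$ gives~\eqref{eq:acc}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:curv}]
Regard the horizontal lifts $\bar\xi_i=(\dot G_i,\dot H_i)$ as constant vector fields on the space of factors, with directional derivatives $\partial_i$. Put $\bar g_{ij}=\bar g(\bar\xi_i,\bar\xi_j)$, and let $\Gamma_{ij}$ be the polarization of the Christoffel form~\eqref{eq:chr}. The coordinate formula for curvature is
\begin{equation}\label{eq:coord}
\bar{\mathcal R}=\partial_1\partial_2\bar g_{12}-\tfrac12\partial_1^2\bar g_{22}-\tfrac12\partial_2^2\bar g_{11}
+\|\Gamma_{12}\|^2-\ip{\Gamma_{11}}{\Gamma_{22}} .
\end{equation}
Put $B_{ij}=K_iTK_j$ and
\[
L_{ij}=\dot G_i\dot H_j\tp=\begin{pmatrix}B_{ij}&K_iTD_j\tp\\C_iTK_j&N_{ij}\end{pmatrix}.
\]
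By~\eqref{eq:gbar}, the first three terms of~\eqref{eq:coord} sum to
\begin{equation}\label{eq:second}
2\ip{L_{11}}{L_{22}}+2\ip{L_{12}}{L_{21}}-2\|L_{12}\|^2-2\|L_{21}\|^2
=2\ip{L_{11}}{L_{22}}-2\|L_+\|^2-6\|L_-\|^2 .
\end{equation}

We next compute the bracket term. The horizontal distribution is the kernel of
\[
\omega=\tfrac12\big(G^\dagger dG-(H^\dagger dH)\tp\big),
\]
where $\dagger$ denotes the pseudoinverse. The vertical vector $(\dot G,\dot H)=(GZ,-HZ\tp)$ has $\omega$-value $Z$ and squared norm $2\|\Sigma^{1/2}Z\Sigma^{1/2}\|^2$ at our base point. From $\partial_1G^\dagger=-G^\dagger\dot G_1G^\dagger+(G\tp G)^{-1}\dot G_1\tp P_U^\perp$ and its analogue for $H$, we get
\[
\Sigma^{1/2}\,\partial_1\omega(\bar\xi_2)\,\Sigma^{1/2}=\tfrac12(-B_{12}+E_{12}+B_{21}-F_{21}).
\]
For horizontal fields, $\omega$ of the bracket equals $-d\omega$. Antisymmetrizing the last display therefore gives
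\begin{equation}\label{eq:oneill}
\mathcal R=\bar{\mathcal R}+\tfrac32\|2B_--E_--F_-\|^2 .
\end{equation}

It remains to collect the terms of \eqref{eq:coord}--\eqref{eq:oneill}. Those containing no $K_i$ sum to $\mathcal Q$. Those containing only the $K_i$ sum to
\[
\big(2\ip{B_{11}}{B_{22}}-2\|B_+\|^2-6\|B_-\|^2\big)+\big(2\|B_+\|^2-2\ip{B_{11}}{B_{22}}\big)+6\|B_-\|^2=0 .
\]
With $A_i=TK_i=S_i+W_i$, those containing both the $K_i$ and the $C_i$ are
\begin{align*}
&2\ip{C_1A_1}{C_2A_2}+2\ip{C_1A_2}{C_2A_1}-2\|C_1A_2\|^2-2\|C_2A_1\|^2\\
&\quad+\|C_1S_2+C_2S_1\|^2-4\ip{C_1S_1}{C_2S_2}\\
&\quad+\ip{B_{11}}{E_{22}}+\ip{B_{22}}{E_{11}}-2\ip{B_+}{E_+}-6\ip{B_-}{E_-}.
\end{align*}
Note that $\ip{B_{ij}}{E_{rs}}=\ip{C_rA_iA_j}{C_s}$. The part quadratic in $C_2$ is $\ip{C_2\Xi_1}{C_2}$, because the symmetric part of $-2A_1A_1\tp+S_1^2+A_1^2$ is $\Xi_1$. The part quadratic in $C_1$ is analogous. The rest is $\ip{C_1Z}{C_2}$, where
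\[
Z=2A_1A_2\tp+2A_2A_1\tp+2S_2S_1-4S_1S_2-2(A_1A_2+A_1\tp A_2\tp)+A_2A_1+A_2\tp A_1\tp=-\Upsilon .
\]
The terms containing the $K_i$ and the $D_i$ follow by transposition, which replaces $(K,C,D)$ by $(K\tp,D,C)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dir}]
By scaling, assume $\sigma_k=1$ at the point considered, so that $\|T\|_2=1$. Let $\xi_1=\dot\gamma$, $\xi_2=\eta$ and $\epsilon_i^2=\|C_i\|^2+\|D_i\|^2$. The right derivative of $\sigma_k$ is the least eigenvalue of the symmetric part of the diagonal block of $2K_1$ that belongs to the singular value $\sigma_k$. After rotating the corresponding singular vectors, this derivative equals $2(K_1)_{kk}$.

If $\alpha=1$, then $\epsilon_1^2\le1-p^2$. The normal part of the second derivative of $GH\tp$ shows that the second fundamental form satisfies $\mathrm{II}(\xi_i,\xi_i)=2N_{ii}$, which has norm at most $\epsilon_i^2$. Hence $\|\ddot\gamma\|\le\epsilon_1^2$, and the Gauss equation gives $\mathcal R\le\epsilon_1^2\epsilon_2^2\le1-p^2$.

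Now let $\alpha=\frac12$, so that $\rho=1/\sqrt2$ and $p=\sqrt2(K_1)_{kk}$. Put $\kappa_i=\sqrt2\|K_i\|$ and $q=\sqrt{\kappa_1^2-p^2}$. Then
\[
\kappa_i^2+\epsilon_i^2=1,\qquad \epsilon_1^2+q^2=1-p^2 .
\]
The following estimates hold both for $A_i=TK_i$ and for $A_i=TK_i\tp$. We have $\|A_i\|\le\kappa_i/\sqrt2$. Since $T$ is diagonal, $W_1$ does not depend on $(K_1)_{kk}$, so $\|W_1\|\le q/\sqrt2$. Every skew-symmetric $W$ satisfies $\|W\|_2\le\|W\|/\sqrt2$. Bounding the blocks of~\eqref{eq:acc} gives
\[
\|\ddot\gamma\|^2\le\epsilon_1^4+\epsilon_1^2q^2+\epsilon_1^4\le2(1-p^2)^2,
\]
which is the first claim.

The eigenvalues of a symmetric $S$ lie in an interval of length at most $\sqrt2\|S\|$. Shifting $S$ by the midpoint does not change its commutators, and the shifted matrix has spectral norm at most $\|S\|/\sqrt2$. As $[S_1,S_2]$ is skew-symmetric, we obtain
\[
\|[S_1,S_2]\|_2\le\|S_1\|\|S_2\|,\qquad\|[S,W]\|_2\le\|S\|\|W\|,\qquad\|W_1W_2\|_2\le\tfrac12\|W_1\|\|W_2\| .
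\]
The matrix $\left(\begin{smallmatrix}6&2\\2&3\end{smallmatrix}\right)$ has spectral norm $7$, so $\|\Upsilon\|_2\le7\|A_1\|\|A_2\|\le\frac72\kappa_1\kappa_2$. Since $W_i^2\preceq0$, we also have $\Xi_i\preceq2\|S_i\|\|W_i\|I$. Hence $\Xi_1\preceq qI$ and $\Xi_2\preceq\frac12\kappa_2^2I$.

Let $x=\|C_1\|\|C_2\|$ and $y=\|D_1\|\|D_2\|$, so that $x+y\le\epsilon_1\epsilon_2$. We have $\|E_+\|^2+\|E_-\|^2\le x^2$ and $|\ip{E_{11}}{E_{22}}|\le x^2$, the same bounds for $F$ with $y$, and $|\ip{N_{11}}{N_{22}}|\le xy$. Thus $\mathcal Q\le\frac52(x+y)^2$, and
\[
\mathcal R\le\Big(\tfrac52\epsilon_1^2\epsilon_2^2+\tfrac72\epsilon_1\kappa_1\epsilon_2\kappa_2+\tfrac12\epsilon_1^2\kappa_2^2\Big)+q .
\]
The bracket is a quadratic form in the unit vector $(\epsilon_2,\kappa_2)$. Its matrix has squared Frobenius norm $\epsilon_1^2(\frac{13}2\epsilon_1^2+\frac{49}8\kappa_1^2)\le\frac{13}2\epsilon_1^2$. Therefore
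\[
\mathcal R\le\sqrt{13/2}\,\epsilon_1+q\le\sqrt{15/2}\,\sqrt{1-p^2}\le3\sqrt{1-p^2}.\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:main}}

\subsection{Distance bounds}

\begin{proof}[\bf Proof of Lemma~\ref{lem:scalar}]
Put $c=\sqrt{2\alpha}\ge1$, $\phi=\sqrt{(a^2+b^2)/2}$ and $h(\phi)=c\sin(\min\{\phi/c,\pi/2\})$. Then $\alpha(1-\cos\psi)=h(\phi)^2$ and $\Lambda_\alpha=h(\pi/2)$. Because $t\cot t$ decreases, $h(\phi)/\sin\phi$ is nondecreasing on $(0,\pi/2]$, and strictly increasing if $c>1$. Its limit at $0$ is $1$, which proves the last assertion.

Suppose $\phi\le\pi/2$. Then $\cos a\cos b\le\cos^2\phi$. Indeed, if $a,b<\pi/2$, this follows from the concavity of $s\mapsto\log\cos\sqrt s$. Otherwise $a+b\le\pi$ gives $\cos a\cos b\le0$. Hence
\[
h(\phi)^2\le\Lambda_\alpha^2\sin^2\phi\le\Lambda_\alpha^2(1-\cos a\cos b).
\]

Suppose $\phi>\pi/2$. We may assume $a=\pi/2+s$ and $b\le\pi/2-s$, with $0<s\le\pi/2$. Then $\phi^2\le\pi^2/4+s^2$ and $-\cos a\cos b\ge\sin^2s$. Since $h(\phi)/\phi$ is nonincreasing,
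\[
h(\phi)^2\le\Lambda_\alpha^2\Big(1+\frac{4s^2}{\pi^2}\Big)\le\Lambda_\alpha^2(1+\sin^2s)\le\Lambda_\alpha^2(1-\cos a\cos b).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dist}]
The lower bound was noted in Section~\ref{sec:geom}, and $Y=2X$ attains it. Since $g^\alpha$ increases with $\alpha$, it suffices to prove the upper bound for $\alpha\ge\frac12$.

\emph{Step 1: splitting.}
Take principal vectors of the column spaces of $X$ and $Y$, that is, orthonormal bases $(u_i)$ and $(u_i')$ with $u_i\tp u_j'=0$ for $i\ne j$. The spaces $\Pi_i=\operatorname{span}(u_i,u_i')$ are mutually orthogonal. Write
\[
X=\sum_{i=1}^kx_iu_iv_i\tp,\qquad Y=\sum_{i=1}^ky_iu_i'(v_i')\tp,
\]
with $x_i,y_i>0$ and unit vectors $v_i,v_i'$. Let $a_i$ be the angle between $u_i$ and $u_i'$, and $b_i$ the angle between $v_i$ and $v_i'$. Negating both $u_i'$ and $v_i'$ replaces $(a_i,b_i)$ by $(\pi-a_i,\pi-b_i)$. So we may assume that $a_i+b_i\le\pi$, with $a_i=0$ if $\dim\Pi_i=1$. By orthogonality,
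\begin{equation}\label{eq:chord}
\|X-Y\|^2=\sum_i\big[(x_i-y_i)^2+2x_iy_i(1-\cos a_i\cos b_i)\big].
\end{equation}

\emph{Step 2: rank-one paths.}
Let $u_i(t)\in\Pi_i$ and $v_i(t)$ move along great circles to $u_i'$ and $v_i'$, having turned through the angles $a_is_i(t)$ and $b_is_i(t)$ at time $t\in[0,1]$. Here $s_i$ goes from $0$ to $1$. Let $r_i(t)>0$ go from $x_i$ to $y_i$, and put
\[
\mathcal E_i=\int_0^1\big[\alpha\dot r_i^2+r_i^2(\|\dot u_i\|^2+\|\dot v_i\|^2)\big]\,dt .
\]
This is $\alpha$ times the energy of the plane curve with radius $r_i$ and polar angle $s_i\sqrt{(a_i^2+b_i^2)/\alpha}$. If the total angle is less than $\pi$, take the straight segment. Otherwise, go radially almost to the origin, turn there, and go out radially. Thus, for any $\varepsilon>0$, there are smooth $r_i,s_i$ with
\begin{equation}\label{eq:energy}
\mathcal E_i\le\alpha\big[(x_i-y_i)^2+2x_iy_i(1-\cos\psi_i)\big]+\varepsilon,
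\end{equation}
where $\psi_i$ is defined from $(a_i,b_i)$ as in Lemma~\ref{lem:scalar}.

\emph{Step 3: assembling the path.}
Let $U(t)$ and $H(t)$ have the columns $u_i(t)$ and $h_i(t)=r_i(t)v_i(t)$. The matrices $H(0)$ and $H(1)$ have rank $k$. The rank-deficient $n\times k$ matrices form a finite union of manifolds of codimension at least $n-k+1\ge2$. Hence, for almost every constant matrix $H'$, the matrix $H(t)+t(1-t)H'$ has rank $k$ for all $t\in[0,1]$. Since no $h_i$ vanishes, each $\mathcal E_i$ depends continuously on a small $H'$. So we may assume that $H(t)$ always has rank $k$, at the price of replacing $\varepsilon$ by $2\varepsilon$ in~\eqref{eq:energy}.

Then $Z=UH\tp$ is a path from $X$ to $Y$ in $\Mk$. As $\dot u_i\in\Pi_i$, we have $U\tp U=I$ and $U\tp\dot U=0$, and the $\dot u_i$ are mutually orthogonal. Let $P$ be the orthogonal projector onto the column space of $H$. By~\eqref{eq:galpha},
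\[
g^\alpha(\dot Z,\dot Z)=\sum_i\big[r_i^2\|\dot u_i\|^2+\|\dot h_i\|^2-(1-\alpha)\|P\dot h_i\|^2\big].
\]
Since $Pv_i=v_i$, we have $\|P\dot h_i\|\ge|v_i\tp\dot h_i|=|\dot r_i|$. Therefore
\[
d_\alpha(X,Y)^2\le\int_0^1g^\alpha(\dot Z,\dot Z)\,dt\le\sum_i\mathcal E_i .
\]
The upper bound follows from \eqref{eq:chord}, \eqref{eq:energy}, Lemma~\ref{lem:scalar} and $\alpha\le1\le\Lambda_\alpha^2$, on letting $\varepsilon\to0$.

\emph{Step 4: optimality.}
If $Y\to X$ along a curve whose nonzero tangent has $K=0$, then $d_\alpha(X,Y)/\|X-Y\|\to1$. This settles $\alpha\le\frac12$, so let $\alpha>\frac12$.

A rank-one path from $e_1e_1\tp$ to $e_2e_2\tp$ can be written as $ruv\tp$ with $r>0$ and unit vectors $u,v$. Its squared speed is $\alpha\dot r^2+r^2(\|\dot u\|^2+\|\dot v\|^2)$. Each of $u,v$ travels at least $\pi/2$, so
\[
\int\sqrt{(\|\dot u\|^2+\|\dot v\|^2)/\alpha}\,dt\ge\pi/\sqrt{2\alpha}.
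\]
Compare with a plane curve that joins two unit vectors at the angle $\pi/\sqrt{2\alpha}\le\pi$. The length of the path is then at least $2\sqrt\alpha\sin(\pi/\sqrt{8\alpha})=\sqrt2\Lambda_\alpha$, while the chord has length $\sqrt2$.

For $k>1$, take $X=\diag(\lambda I_{k-1},e_1e_1\tp)$ and $Y=\diag(\lambda I_{k-1},e_2e_2\tp)$ with $\lambda\to\infty$. It suffices to consider paths $Z$ of length at most $2$, and these satisfy $\|Z-X\|\le3$. In the same block partition, the Schur complement $S=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$ is a rank-one path from $e_1e_1\tp$ to $e_2e_2\tp$. Put
\[
Q_1=\begin{pmatrix}-Z_{21}Z_{11}^{-1}&I\end{pmatrix},\qquad Q_2=\begin{pmatrix}-Z_{11}^{-1}Z_{12}\\I\end{pmatrix}.
\]
Then $\dot S=Q_1\dot ZQ_2$ and $\|Q_i\|_2=1+o(1)$ uniformly. Moreover, $Q_1$ maps the column space of $Z$ into that of $S$, and $Q_2\tp$ does the same for the row spaces. Comparing the three terms on the right of~\eqref{eq:galpha} gives
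\[
g^\alpha_S(\dot S,\dot S)\le\|Q_1\|_2^2\,\|Q_2\|_2^2\;g^\alpha_Z(\dot Z,\dot Z).
\]
Hence $d_\alpha(X,Y)\ge(1-o(1))\Lambda_\alpha\|X-Y\|$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:lne}]
Each point of $\Mle$ is joined to $\Mk$ by an arbitrarily short segment in $\Mle$. So the real upper bound follows from Theorem~\ref{thm:dist} with $\alpha=1$. Step~4 still proves optimality, because a path $S$ through $0$ has length at least $2>\sqrt2\Lambda_1$.

Over $\mathbb C$, split $X$ and $Y$ as in Step~1. The velocities of the rank-one paths are mutually orthogonal, and their sum has rank at most $k$. So it suffices to treat one pair $xuv^*$ and $ye^{\mathrm i\theta}u'(v')^*$, where $u^*u'=\cos a_0$, $v^*v'=\cos b$ and $a_0,b\in[0,\pi/2]$. Suppose $b\le a_0$; otherwise exchange the roles of $u$ and $v$. The real angle $a$ between $u$ and $e^{\mathrm i\theta}u'$ satisfies $a\le\pi-a_0\le\pi-b$. Move $u$ to $e^{\mathrm i\theta}u'$ and $v$ to $v'$ along real great circles in their complex spans. Then $v^*\dot v=0$, so the energy is as in Step~2, and~\eqref{eq:chord} holds. Lemma~\ref{lem:scalar} gives the upper bound. For optimality, repeat Step~4 with $\dot u,\dot v$ replaced by their components orthogonal to $\mathbb Cu,\mathbb Cv$. Each of these two complex lines must travel a Fubini--Study distance of at least $\pi/2$.
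\end{proof}

\subsection{The injectivity radius}

\begin{proof}[\bf Proof of Lemma~\ref{lem:comp}]
Write $\rho(t)=\rho(\gamma(t))$, and fix $L$ with $\ell<L<\rho(0)$. Since $\rho(t)\ge\rho(0)-t$, the functions
\[
z=\frac{L-t}{\rho},\qquad w=\sqrt{1-z^2}
\]
are Lipschitz on $[0,\ell]$ with values in $(0,1)$. Almost everywhere, $\dot z=-(1+zp)/\rho<0$.

(i) Put $\nu=-w/(L-t)$. Differentiation gives
\[
-\dot\nu-\nu^2=\frac1{\rho^2}\Big(\frac{1+zp}{w}+\frac{w}{1+w}\Big).
\]
The bracket is at least $\frac32\sqrt{1-p^2}$. Indeed, by Cauchy--Schwarz,
\[
-zp+\tfrac32w\sqrt{1-p^2}\le\sqrt{1+\tfrac54w^2}\le1+\frac{w^2}{1+w},
\]
where the last inequality reduces, after squaring, to $(1+w)^2\le4$. Let $J$ be a Jacobi field that vanishes at $0$ and $\ell$, with covariant derivative $J'$ and Riemannian norm $|J|$. Lemma~\ref{lem:dir} and integration by parts give
\[
0=\int_0^\ell\big[|J'|^2-\mathcal R(\dot\gamma,J)\big]dt
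\ge\int_0^\ell\big[|J'|^2+(\dot\nu+\nu^2)|J|^2\big]dt=\int_0^\ell|J'-\nu J|^2dt .
\]
So $J'=\nu J$, and $J(0)=0$ forces $J=0$.

(ii) We have $(1-p^2)/(1+zp)\le2/(1+w)$, because
\[
\frac{2(1+zp)}{1+w}-(1-p^2)=\Big(p+\frac z{1+w}\Big)^2 .
\]
Since $\|\dot\gamma\|\ge1$, the length of the spherical curve $\dot\gamma/\|\dot\gamma\|$ is at most
\[
\int_0^\ell\|\ddot\gamma\|\,dt\le\int_0^\ell\frac{1-p^2}{1+zp}\,(-\dot z)\,dt
\le\int_0^1\frac{2\,dz}{1+\sqrt{1-z^2}}=\pi-2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:inj}]
The geodesic $X-tu_kv_k\tp$ leaves $\Mk$ after length $\rho(X)$, which proves the last assertion.

Fix $r<\rho(X)$. The closed $d_\alpha$-ball of radius $r$ about $X$ lies in $\{Y\in\Mle:\|Y-X\|\le r/\sqrt\alpha\}$, a compact subset of $\Mk$. Enlarge the metric outside a neighborhood of this set so that it becomes complete. This changes neither the geodesics from $X$ of length at most $r$ nor the distances from $X$ that are at most $r$.

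We use Klingenberg's lemma in the following form~\cite[Ch.~13, Prop.~2.12]{dC}. In a complete manifold, if the cut locus of $X$ is at finite distance $\ell$ from $X$, then either a geodesic from $X$ of length $\ell$ ends at a conjugate point, or there is a unit-speed geodesic $\gamma:[0,2\ell]\to\Mk$ with $\gamma(0)=\gamma(2\ell)=X$.

Suppose $\ell\le r$. Lemma~\ref{lem:comp}(i) excludes the first case. In the second, apply Lemma~\ref{lem:comp}(ii) to each half of $\gamma$, traversed from $X$. It gives $\ip{\dot\gamma(t)}{\dot\gamma(\ell)}>0$ for all $t\in[0,2\ell]$, which contradicts $\int_0^{2\ell}\dot\gamma\,dt=0$. So no cut point lies within distance $r$. Since $r<\rho(X)$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:log}]
Theorem~\ref{thm:dist} gives $\ell:=d_{1/2}(X,Y)\le\|X-Y\|<\rho(X)$. Theorem~\ref{thm:inj} therefore provides the unique shortest unit-speed geodesic $\gamma$. By Lemma~\ref{lem:comp}(ii),
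\[
\ip{\gamma(t)-X}{\dot\gamma(t)}=\int_0^t\ip{\dot\gamma(s)}{\dot\gamma(t)}\,ds>0\qquad(0<t\le\ell),
\]
so $\|\gamma(t)-X\|$ increases. Finally, Taylor's formula and Lemma~\ref{lem:dir} give
\[
\|Y-X-\ell\dot\gamma(0)\|\le\int_0^\ell\frac{\ell-t}{\rho(X)-t}\,dt\le\frac{\ell^2}{\rho(X)}\le\frac{\sqrt2\,\|Y-X\|^2}{\sigma_k(X)}.\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:conv}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mf}]
Scale so that $\sks=1$. Let $\Delta=X-\ms$ satisfy $\|\Delta\|<\frac12$, so that $\sigma:=\sigma_k(X)>\frac12$. In the block form at $X$, put
\[
a=\|\Delta_{11}\|,\qquad b^2=\|\Delta_{12}\|^2+\|\Delta_{21}\|^2,\qquad c=\|\Delta_{22}\|,\qquad w=b^2+c^2 .
\]
For $\xi$ as in~\eqref{eq:xi}, let $\epsilon^2=\|C\|^2+\|D\|^2$. By~\eqref{eq:acc},
\[
\Hess f_0[\xi,\xi]=\|\xi\|^2+\ip{\Delta}{\ddot\gamma}
\ge4\|K\|^2-\frac{\sqrt2\,b}{\sigma}\|K\|\epsilon+\Big(1-\frac{a+c}\sigma\Big)\epsilon^2 .
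\]
The right side is positive definite if $a+c+b^2/(8\sigma)<\sigma$, which we now verify.

Deleting rows or columns lowers a squared singular value by at most the squared norm of the deleted part. Hence $s:=\sigma_k(\ms_{11})\ge\sqrt{1-w}$. As $w<\frac14$, this gives $s\ge1-w$ and $s\ge\sqrt3/2$. Since $\ms$ has rank $k$, we have $\ms_{22}=\ms_{21}(\ms_{11})^{-1}\ms_{12}$, so $c\le b^2/(2s)\le\frac34w$. Also $b^2/(8\sigma)\le\frac14w$ and $2a<\sqrt{1-4w}\le1-2w$. Therefore
\[
\sigma\ge s-a\ge1-w-a>a+w\ge a+c+\frac{b^2}{8\sigma}.
\]

Conversely, take $X=\ms-tu_kv_k\tp$ with $0<t<1$, where $u_k,v_k$ are the last singular vectors of $\ms$. For $K=0$, $D=0$ and $C=e_1e_k\tp$, formula~\eqref{eq:acc} gives $\Hess f_0[\xi,\xi]=1-t/(1-t)$. This vanishes at $t=\frac12$ and is negative beyond.

Finally, let $\delta<\frac12$. The set $\ball(\delta)$ is compact, and by Corollary~\ref{cor:log} it contains a geodesic from $\ms$ to each of its points. So any two of its points are joined by a path that is shortest among paths in $\ball(\delta)$. The minimizing geodesic between two sufficiently close points of this path stays in $\{\|X-\ms\|<\frac12\}$. There $f_0$ is convex along it, so it stays in $\ball(\delta)$. The path is thus locally minimizing in $\Mk$, and hence is a geodesic.
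\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rpd}]
The ball is geodesically convex by Theorem~\ref{thm:mf}. Let $X\in\ball(\delta)$ and $\Delta=X-\ms$, and let $\xi$ be a $g$-unit vector. Then
\[
\Hess f[\xi,\xi]=\ip{\xi}{\mathcal A(\xi)}+\ip{\mathcal A(\Delta)}{\ddot\gamma}.
\]
The matrices $\xi$, $\Delta$ and $\ddot\gamma$ have rank at most $2k$. For $\ddot\gamma$, this holds because both lower blocks of~\eqref{eq:acc} have the left factor $C$. Since $1\le\|\xi\|^2\le2$, the first term lies in $[1-\beta,\,2(1+\beta)]$.

We have $\sigma_k(X)\ge\sks-\delta\ge\frac12(1+\beta)\sks$. The Cauchy--Schwarz inequality for $\mathcal A$ and Lemma~\ref{lem:dir} give
\[
|\ip{\mathcal A(\Delta)}{\ddot\gamma}|\le(1+\beta)\,\delta\,\frac{\sqrt2}{\sigma_k(X)}\le\tau(1-\beta).
\]
This proves the Hessian bounds.

Since $\delta<\sks/(2\sqrt2)$, we have $\delta<(\sks-\delta)/\sqrt2$. So Corollary~\ref{cor:log} applies both at $X$ and at $\ms$. Thus $\Exp_X^{-1}(\ms)$ is defined, and the corresponding geodesic stays in $\ball(\delta)$. Integrating the lower Hessian bound along it gives~\eqref{eq:gsc}.
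\end{proof}

\end{document}
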